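\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\EG}{\mathcal{E}^{\Gamma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\deb}{deb}

\begin{document}

\begin{center}
{\large\bf Constrained Dynkin games without a saddle point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider Dynkin games that start at time $0$, have bounded continuous rewards, and are evaluated by the minimal solution of a constrained Backward Stochastic Differential Equation (BSDE). The generator and the constraint function are Lipschitz and vanish at $z=0$. H.~Wu obtained a saddle point when the lower reward is increasing. We construct a constraint and an increasing lower reward for which adding an arbitrarily small deterministic decreasing function destroys every saddle point. For each deterministic, time-independent constraint we then determine exactly which numbers are values of games without a saddle point. They fill those maximal open intervals of $y$ on which $z$ is unrestricted and whose left end is finite and can be crossed upwards by a constrained supersolution. If the constraint does not involve $y$, a saddle point always exists, even when the constraint is random and non-convex.
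\end{abstract}

{\bf Keywords:} Ambiguity, Constrained BSDE, Dynkin game, Saddle point, Baire category.

\section{Introduction}

Stopping games go back to E.B.~Dynkin [5]. In a Brownian filtration, J.~Cvitani\'c and I.~Karatzas [3] identified their value with the solution of a BSDE reflected between two barriers. H.~Wu [15] replaced the linear expectation by a $g$-expectation, and then by the $g_\Gamma$-expectation $\EG$ of S.~Peng and M.~Xu [13]. The number $\EG[\xi]$ is the initial value of the smallest $g$-supersolution that ends at $\xi$ and obeys a constraint $\phi(t,Y_t,Z_t)=0$. If $Y$ is read as wealth and $Z$ as a portfolio, it is a superhedging price. This paper asks how far Wu's theorem on the constrained game can be improved.

By a \emph{game} we mean a pair $L\le U$ of bounded continuous adapted processes on $[0,T]$. Let $\T$ be the set of stopping times with values in $[0,T]$, and put
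$$R(\tau,\sigma)=L_\tau1_{\{\tau\le\sigma\}}+U_\sigma1_{\{\sigma<\tau\}} .$$
The game has the value $v$ if
\begin{equation}
v=\sup_{\tau\in\T}\inf_{\sigma\in\T}\EG[R(\tau,\sigma)]=\inf_{\sigma\in\T}\sup_{\tau\in\T}\EG[R(\tau,\sigma)],\tag{1.1}
\end{equation}
and $(\hat\tau,\hat\sigma)$ is a saddle point if
\begin{equation}
\EG[R(\tau,\hat\sigma)]\le\EG[R(\hat\tau,\hat\sigma)]\le\EG[R(\hat\tau,\sigma)]\qquad\text{for all }\tau,\sigma\in\T.\tag{1.2}
\end{equation}
Theorem 3.2 of [15] gives a saddle point for nonnegative rewards when $L$ is increasing. (Throughout, ``increasing'' means nondecreasing.)

Without a constraint no monotonicity is needed. This is Theorem 3.1 of [15], and much more general results are due to R.~Dumitrescu, M.-C.~Quenez and A.~Sulem [4], M.~Grigorova, P.~Imkeller, Y.~Ouknine and M.-C.~Quenez [8], and T.~Klimsiak and M.~Rzymowski [11]. E.~Bayraktar and S.~Yao [2] treat mutually singular priors. These results do not cover $\EG$, which is continuous from below but in general not from above. For one player under constraints see I.~Karatzas and S.G.~Kou [10], and also [13] and [16]. M.~Perninge [14] proves that the first contact time is optimal when one maximizes a \emph{decreasing} limit of penalized BSDEs with jumps. That corresponds to the minimizer's side of our game, where there is no difficulty. To our knowledge, no game of the form (1.1) without a saddle point was known.

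We prove three results, all under assumptions (A1) and (A2) below. Call a level $y$ \emph{free} if the constraint allows every $z$ there, and call a maximal open interval of free levels a \emph{free interval}.

\begin{itemize}
\item[(1)] The monotonicity of $L$ cannot be replaced by any positive bound on the rate or on the total amount of its decrease. For one explicit constraint and every $\eps\in(0,1]$, there is a game with no saddle point in which $L$ is an increasing Lipschitz process plus $\eps(1-t)^+$, and $U$ is constant (Theorem 3.1).
\item[(2)] If, for almost every $(t,\omega)$, no free interval is bounded below, then every game has a saddle point (Theorem 3.2). This includes all constraints that do not involve $y$, with no convexity assumption.
\item[(3)] Let $\phi=\phi(y,z)$ be deterministic and independent of time. A number is the value of some game without a saddle point if and only if it lies in a free interval whose left end is finite and can be crossed upwards by a constrained supersolution (Theorem 3.3).
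\end{itemize}

For instance, let $d=1$ and $g=0$, and require $|z|\le(1-y)^\alpha$ when $y<1$, where $\alpha>0$. Then all games have a saddle point exactly when $\alpha\ge1/2$ (Corollary 3.1).

Section 2 collects the facts on BSDEs that we use and shows that the value always exists. Section 3 contains the results and their proofs.

\section{BSDE, Constrained BSDE and the penalized games}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,P)$, with augmented filtration $(\F_t)_{0\le t\le T}$. The functions $g,\phi:\Omega\times[0,T]\times\R\times\R^d\to\R$ are progressively measurable. We always assume that, for $f=g$ and for $f=\phi$,
\begin{equation}
|f(t,y,z)-f(t,y',z')|\le M(|y-y'|+|z-z'|),\tag{A1}
\end{equation}
and that
\begin{equation}
g(t,y,0)=\phi(t,y,0)=0,\qquad \phi\ge0.\tag{A2}
\end{equation}
This is the setting of [15]. For $m=0,1,2,\dots$ put $g_m=g+m\phi$.

\begin{definition}
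Let $Y$ be a bounded adapted c\`adl\`ag process that satisfies, on a stochastic interval,
\begin{equation}
dY_t=-g_m(t,Y_t,Z_t)\,dt+Z_t\cdot dW_t-dK_t,\tag{2.1}
\end{equation}
where $Z$ is progressive with $\int|Z_t|^2dt<\infty$ a.s., and $K$ is adapted and c\`adl\`ag. We call $Y$ a \emph{$g_m$-supersolution}, \emph{$g_m$-subsolution} or \emph{$g_m$-solution} if $K$ is increasing, decreasing or constant, respectively. A $g$-supersolution on $[0,T]$ is \emph{admissible} if $\phi(t,Y_t,Z_t)=0$ for $dt\times dP$-almost all $(t,\omega)$.
\end{definition}

An admissible process is a $g_m$-supersolution for every $m$. A $g_m$-subsolution is a $g_n$-subsolution for $n\ge m$. By (A2), all these classes contain the constants and are stable under stopping. Subsolutions may be joined by upward jumps, and admissible processes by downward jumps.

For any pair $(Y,Z)$ we can write $g(t,Y_t,Z_t)=\mu_t\cdot Z_t$ with $|\mu|\le M$. Let $Q$ be the Girsanov measure under which $W-\int\mu\,dt$ is a Brownian motion. We say that $Q$ \emph{removes $g$}. Under $Q$, a $g$-subsolution $Y$ is a submartingale and a $g$-solution is a martingale. By the Cauchy--Schwarz inequality,
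\begin{equation}
P(B)^2\le e^{M^2T}Q(B),\qquad B\in\F_T.\tag{2.2}
\end{equation}

For bounded $\F_T$-measurable $\xi$, let $\E^m_t[\xi]$ be the unique $g_m$-solution with terminal value $\xi$. We omit the subscript when $t=0$. Thus $\E^0$ is the $g$-expectation. Parts (i)--(iii) below are standard, see [6]. Parts (iv) and (v) are the nonlinear Doob--Meyer theorem and the penalization theorem of S.~Peng [12]; for (v) see also [13].

\begin{pro}
Let $\alpha\le\beta$ be in $\T$, and let $\xi,\xi'$ be bounded.
\begin{itemize}
\item[(i)] $\E^m_\alpha[\xi]$ is increasing in $\xi$ and in $m$. If $\xi\le\xi'$ and $P(\xi<\xi')>0$, then $\E^m[\xi]<\E^m[\xi']$. A $g_m$-subsolution $S$ on $[\alpha,\beta]$ satisfies $S_\alpha\le\E^m_\alpha[S_\beta]$, and a supersolution satisfies the reverse inequality.
\item[(ii)] $\E^m_\alpha[\E^m_\beta[\xi]]=\E^m_\alpha[\xi]$, and $\E^m_\alpha$ fixes $\F_\alpha$-measurable variables. If $\xi=\xi'$ on $A\in\F_\alpha$, then $\E^m_\alpha[\xi]=\E^m_\alpha[\xi']$ on $A$.
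\item[(iii)] There is a constant $C_m$ such that $|\E^m_\alpha[\xi]-\E^m_\alpha[\xi']|\le C_mE[|\xi-\xi'|^2\mid\F_\alpha]^{1/2}$.
\item[(iv)] A bounded continuous adapted process with $S_\alpha\le\E^m_\alpha[S_\beta]$ for all $\alpha\le\beta$ is a $g_m$-subsolution. With the reverse inequality it is a supersolution.
\item[(v)] The process $\EG_t[\xi]:=\lim_m\E^m_t[\xi]$ is the smallest admissible process with terminal value $\xi$.
\end{itemize}
\end{pro}

\begin{definition}
The set of \emph{free levels} is the closed set
$$F_t(\omega)=\{y\in\R:\ \phi(\omega,t,y,z)=0\text{ for all }z\in\R^d\}.$$
The connected components of its interior are the \emph{free intervals}. When $\phi=\phi(y,z)$ we write $F$ for $F_t(\omega)$.
\end{definition}

The next two propositions are essentially contained in the proofs of [15]. We include them in order to allow touching barriers, and to make clear that they use no monotonicity of $L$.

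\begin{pro}
For every game there are continuous adapted processes $X^m$ with $L\le X^m\le X^{m+1}\le U$ and $X^m_T=L_T$ that have the following property. If
$$\tau_m=\inf\{t:X^m_t=L_t\},\qquad\sigma_m=T\wedge\inf\{t:X^m_t=U_t\},$$
then $X^m$ is a $g_m$-subsolution on $[0,\tau_m]$ and a $g_m$-supersolution on $[0,\sigma_m]$.
\end{pro}

\begin{proof}
Suppose first that $L_t<U_t$ for all $t\le T$. S.~Hamad\`ene and M.~Hassani [9] proved that the doubly reflected BSDE with a Lipschitz generator then has a continuous solution. Let $X^m$ be the solution with generator $g_m$ and terminal value $L_T$. From any time on, it is a subsolution until it meets $L$ and a supersolution until it meets $U$. By Proposition 2.1(i),
$$X^m_t=\operatorname*{ess\,sup}_{\tau\ge t}\operatorname*{ess\,inf}_{\sigma\ge t}\E^m_t[R(\tau,\sigma)].$$
So $X^m$ is increasing in $m$, $L$ and $U$, and it is $C_m$-Lipschitz in $(L,U)$ for the uniform norm.

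For a general game, let $\eps\downarrow0$. The solutions for $(L,U+\eps)$ decrease, and those for $(L-\eps,U)$ increase, uniformly to a common limit $X^m$. The former do not meet $L$ before $\tau_m$, and the latter do not meet $U$ before $\sigma_m$. We pass to the limit in the inequalities of Proposition 2.1(i), and apply (iv) to $X^m_{\cdot\wedge\tau_m}$ and $X^m_{\cdot\wedge\sigma_m}$.
\end{proof}

The times $\tau_m$ increase to a limit $\tau^*$, and the times $\sigma_m$ decrease to a limit $\sigma^*$. Put $X=\sup_mX^m$. The paths of $X$ are lower semicontinuous.

\begin{pro}
Every game has the value $v=X_0$, and $\EG[R(\tau,\sigma^*)]\le v$ for all $\tau\in\T$.
\end{pro}

\begin{proof}
Since $R(\tau_m,\sigma)\ge X^m_{\tau_m\wedge\sigma}$, we have $\EG[R(\tau_m,\sigma)]\ge X^m_0$ for all $\sigma$. So the lower value is at least $X_0$. For $n\le m$,
$$\E^n[R(\tau,\sigma_m)]\le\E^m[X^m_{\tau\wedge\sigma_m}]\le X_0 .$$
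The reward is right-continuous in $\sigma$, so $R(\tau,\sigma_m)\to R(\tau,\sigma^*)$ boundedly. Let $m\to\infty$ and then $n\to\infty$.
\end{proof}

We call $\tau\in\T$ \emph{optimal} if $\EG[R(\tau,\sigma)]\ge v$ for all $\sigma$. By Proposition 2.3, a saddle point exists if and only if an optimal $\tau$ exists, and then $(\tau,\sigma^*)$ is one. If $U$ is constant, then $R(\tau,\sigma)\ge L_\tau=R(\tau,T)$. In that case $v=\sup_\tau\EG[L_\tau]$, and a saddle point exists if and only if this supremum is attained.

\section{Dynkin's game with and without a saddle point}

We begin with the example. Let $d=1$, $T=2$, $g=0$ and
\begin{equation}
\phi(y,z)=\min\{(1-y)^+,\ |z|,\ |z-y|\}.\tag{3.1}
\end{equation}
An investor with wealth below $1$ must invest all of it or nothing, and any other investor is unrestricted. Assumptions (A1) and (A2) hold with $M=1$. Put
$$\gamma=1\wedge\inf\{t:W_t-t/2=\log2\},\qquad G_t=\exp\big(W_{t\wedge\gamma}-(t\wedge\gamma)/2\big),\qquad\xi=G_1 .$$

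\begin{thm}
Let $k:[0,2]\to[0,1]$ be any continuous function that is positive on $[0,1)$ and zero on $[1,2]$. With $g=0$ and the constraint (3.1), the game
$$L_t=(t-1)^+\xi+k(t),\qquad U_t=3$$
has the value $E[\xi\vee1]>1$ and has no saddle point. If $k$ is replaced by $0$, then $L$ is increasing and the value is $1$.
\end{thm}

\begin{proof}
The martingale $G$ is admissible, since its integrand is $G_t$ or $0$. Hence $\EG[\xi]=E[\xi]=1$, which proves the last assertion. Put $x=E[\xi\vee1]>1$.

\emph{Step 1: $\EG[L_\tau]<x$ for every $\tau$.} If $\tau\ge1$ a.s., then $L_\tau\le\xi$, so $\EG[L_\tau]\le1$. Otherwise $P(\tau\le t)>0$ for some $t<1$. Since $P(\xi>1\mid\F_t)>0$ a.s., the event $\{\tau<1<\xi\}$ has positive probability. We have $L_\tau\vee1\le\xi\vee1$, with strict inequality on that event. The martingale with terminal value $L_\tau\vee1$ stays at free levels, so it is admissible. Therefore $\EG[L_\tau]\le E[L_\tau\vee1]<x$.

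\emph{Step 2: $\sup_\tau\EG[L_\tau]\ge x$.} Fix $0<s<s'<1$, $0<c<c'<1$ and $n\ge1$. Let $\kappa=\min\{c/2,\min_{[s,s']}k\}>0$, and choose $\delta>0$ with
$$\delta\le\kappa/2,\qquad\delta(1+\log n)<c'-c .$$
On the event $A=\{1/n\le G_s<c\}$ define
$$S_t=c+\delta(W_t-W_s)-\frac{t-s}{s'-s},\qquad
\beta=s'\wedge\inf\{t\ge s:\ S_t\le\kappa\vee G_t\ \text{ or }\ S_t\ge c'\},$$
and put $\beta=s$ outside $A$.

On $A$, for $s\le t\le\beta$, we have $G_t\le S_t\le c'<1$. So $t<\gamma$, and
$$W_t-W_s=\log(G_t/G_s)+(t-s)/2\le1+\log n .$$
It follows that $\kappa\le S_t<c'-(t-s)/(s'-s)$. Thus $S_\beta<c'$ and $\beta<s'$, and so
$$S_\beta=\kappa\vee G_\beta\quad\text{a.s. on }A.$$
Moreover $\phi(S_t,\delta)\ge\min\{1-c',\delta\}$ on $[s,\beta]$. Hence $S$ is a $g_m$-subsolution there when $m$ is large.

Let $\tau=\beta$ on $A\cap\{G_\beta<\kappa\}$ and $\tau=2$ elsewhere. On the first event $L_\tau=k(\beta)\ge\kappa$. On its complement $\E^m_\beta[L_\tau]\ge E[\xi\mid\F_\beta]=G_\beta$. So $\E^m_\beta[L_\tau]\ge S_\beta$ on $A$, and Proposition 2.1 gives $\E^m_s[L_\tau]\ge c1_A+G_s1_{A^c}$. Therefore
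$$\EG[L_\tau]\ge E[c1_A+G_s1_{A^c}].$$
The right side tends to $E[G_s\vee c]$ as $n\to\infty$, and this tends to $x$ as $s\uparrow1$ and $c\uparrow1$.
\end{proof}

\begin{remark}
Take $k(t)=\eps(1-t)^+$ with $0<\eps\le1$. The paths of $L$ are then Lipschitz with constant $2$, their total decrease is $\eps$, and $L_t+\eps t$ is increasing. Every hypothesis of Theorem 3.2 of [15] holds except the monotonicity of $L$.
\end{remark}

We now look for all constraints that behave in this way. The following lemma is used both for existence and for non-existence. It says that a penalized subsolution which starts at a level that is not free can fall as far as we wish, with probability close to one, while it never rises much.

\begin{lem}
Let $\ell<c$, $\delta>0$ and $z\in\R^d\setminus\{0\}$, and put
$$D=\{(t,\omega):\phi(t,c,z)\ge(M+1)\delta\}.$$
Let $\alpha\le\beta$ be in $\T$, and let $\eps>0$. Then for some $m$ there is a continuous $g_m$-subsolution $S$ on $[\alpha,\beta]$, with values in $[\ell,c+\delta]$, such that $S_\alpha=c$ and
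$$P\Big(S_\beta>\ell,\ \int_\alpha^\beta1_D\,dt>0\Big)<\eps .$$
\end{lem}

\begin{proof}
For an integer $N\ge1$ put $\lambda(y)=1+N(c-y)^+$. Let $S$ solve the Lipschitz equation
$$dS_t=1_D(t)\Big\{\lambda(S_t)z\cdot dW_t-\big[g(t,S_t,\lambda(S_t)z)+N^2(S_t-c)^+\big]dt\Big\},\qquad S_\alpha=c,$$
and stop it at $\gamma=\beta\wedge\inf\{t\ge\alpha:S_t\notin(\ell,c+\delta)\}$. If $t<\gamma$, $(t,\omega)\in D$ and $S_t>c$, then the integrand is $z$, and $\phi(t,S_t,z)\ge\delta\ge S_t-c$ by (A1). Hence $S$ is a $g_m$-subsolution for $m=N^2$.

Let $Q$ remove $g$. Under $Q$ and before $\gamma$, It\^o's formula gives $u(S)$ the drift $1_D\,\mathcal Au(S)$ for $u\in C^2$, where
$$\mathcal Au(y)=\tfrac12|z|^2\lambda(y)^2u''(y)-N^2(y-c)^+u'(y).$$
We use the scale function and speed measure of $\mathcal A$. Put $p(y)=\exp\{N^2((y-c)^+)^2/|z|^2\}$ and
$$h(y)=\int_\ell^yp(q)\,dq,\qquad f(y)=\int_\ell^yp(q)\int_q^\infty\frac{2\,dr}{|z|^2\lambda(r)^2p(r)}\,dq .$$
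These are nonnegative $C^2$ functions on $[\ell,\infty)$, with $\mathcal Ah=0$ and $\mathcal Af=-1$. Therefore
$$Q(S_\gamma=c+\delta)\le\frac{c-\ell}{h(c+\delta)},\qquad
E^Q\int_\alpha^\gamma1_D\,dt\le f(c)\le\frac{2(c-\ell)}{|z|^2}\Big(\frac1N+\frac{\sqrt\pi\,|z|}{2N}\Big).$$
Both bounds tend to $0$ as $N\to\infty$. By (2.2), $P(S_\gamma=c+\delta)\to0$, and $\int_\alpha^\gamma1_D\,dt\to0$ in $P$-probability. If $S_\beta>\ell$, then $S_\gamma=c+\delta$ or $\gamma=\beta$. Since $\int_\alpha^\beta1_D\,dt$ does not depend on $N$, a large $N$ gives the claim.
\end{proof}

For a progressive set $\Lambda$, let
$$\deb\Lambda=T\wedge\inf\Big\{t:\int_0^t1_\Lambda\,ds>0\Big\}.$$
This is a stopping time. Where $\deb\Lambda<T$, the section of $\Lambda$ has positive Lebesgue measure in every right neighbourhood of $\deb\Lambda$. We give $\T$ the complete metric $E|\tau-\tau'|$. The next proposition finds optimal stopping times by Baire's theorem.

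\begin{pro}
Consider a game, and suppose that some $\rho\in\T$ has the following properties.
\begin{itemize}
\item[(a)] With $\beta_m=\deb\{(t,\omega):X^m_t\notin F_t\}$, we have $P(\beta_m<\rho\wedge\tau_m)\to0$.
\item[(b)] Almost surely on $\{\rho<T\}$, for every $\eta>0$, the set of times $t$ at which the interval $(X_\rho-\eta,X_t)$ contains a point outside $F_t$ has positive measure in every right neighbourhood of $\rho$.
\end{itemize}
Then the game has a saddle point.
\end{pro}

\begin{proof}
Replace $\rho$ by $\rho\wedge\tau^*$. Then (a) still holds, and (b) holds on $H=\{\rho<\tau^*\}\in\F_\rho$. Put
$$\zeta=X_\rho1_H+L_\rho1_{H^c},\qquad\C=\{\tau\in\T:\ \tau\ge\rho,\ \text{and }\tau=\rho\text{ on }H^c\}.$$
The set $\C$ is nonempty and closed. Define
$$J_n(\tau)=\inf_\sigma\E^n[R(\tau,\sigma)],\qquad J=\sup_nJ_n .$$
Every $\tau$ with $J(\tau)\ge v$ is optimal. By Baire's theorem, it suffices to show that $\{\tau\in\C:J(\tau)>v-\eps\}$ is open and dense in $\C$ for each $\eps>0$.

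\emph{Step 1: openness.} Let $w$ be the random modulus of continuity of $L$. Given $\tau,\tau',\sigma\in\T$, let $\sigma'=\sigma$ on $\{\sigma<\tau'\}$ and $\sigma'=T$ elsewhere. Then
$$R(\tau',\sigma)\ge R(\tau,\sigma')-w(|\tau-\tau'|).$$
Indeed, if $\sigma\ge\tau'$ the two rewards are $L_{\tau'}$ and $L_\tau$. If $\sigma<\tau\wedge\tau'$ they are equal. If $\tau\le\sigma<\tau'$ they are $U_\sigma\ge L_\sigma$ and $L_\tau$. By symmetry,
$$|J_n(\tau)-J_n(\tau')|\le C_n\|w(|\tau-\tau'|)\|_2 .$$
So $J_n$ is continuous, and $J$ is lower semicontinuous.

\emph{Step 2: the game before $\rho$.} We claim that
\begin{equation}
v\le\E^0\big[U_\sigma1_{\{\sigma<\rho\}}+\zeta1_{\{\sigma\ge\rho\}}\big]\qquad\text{for all }\sigma\in\T.\tag{3.2}
\end{equation}
Let $\rho_m=\rho\wedge\tau_m$. On $[0,\beta_m\wedge\tau_m]$ the penalty vanishes along $X^m$, so $X^m$ is a $g$-subsolution there. By (a),
$$X^m_0\le\E^0[X^m_{\sigma\wedge\rho_m\wedge\beta_m}]\le\E^0\big[U_\sigma1_{\{\sigma<\rho_m\}}+X^m_{\rho_m}1_{\{\sigma\ge\rho_m\}}\big]+o(1).$$
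The events $\{\sigma<\rho_m\}$ increase to $\{\sigma<\rho\}$. On $H$ we have $\rho_m=\rho$ for large $m$, and on $H^c$ we have $X^m_{\rho_m}=L_{\tau_m}\to L_\rho$. Thus $X^m_{\rho_m}\to\zeta$ boundedly, and (3.2) follows.

\emph{Step 3: finding a non-free level soon after $\rho$.} The elements of $\C$ with $\tau>\rho$ on $H$ are dense, because $\tau$ can be replaced on $H$ by $(\tau+1/n)\wedge T$. Fix such a $\tau$ and $\eps>0$. For density, it is enough to find $\tau'\in\C$ with
\begin{equation}
P(\tau'\ne\tau)<\eps,\qquad J(\tau')>v-\eps.\tag{3.3}
\end{equation}
Fix $\eta\in(0,1)$ with $C_0\eta<\eps$. The events $H_m=\{\rho<\tau_m\}$ increase to $H$, so
$$\zeta_m:=(X^m_\rho-\eta)1_{H_m}+L_\rho1_{H_m^c}\longrightarrow\zeta-\eta1_H .$$
Enumerate as $(c_j,\delta_j,z_j)_{j\ge1}$ the rational triples with $\delta_j>0$ and $z_j\ne0$. Let $\Lambda_{j,m}$ be the progressive set on which
$$\rho<t<\tau\wedge\tau_m,\qquad X_\rho-\eta<c_j,\qquad c_j+2\delta_j\le X^m_t,\qquad\phi(t,c_j,z_j)\ge(M+1)\delta_j .$$
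Put
$$\theta_m=\min_{j\le m}\deb\Lambda_{j,m},\qquad\nu_m=\tau_m\wedge\inf\{t\ge\rho:X^m_t\le X^m_\rho-\eta\}.$$

The sets $\bigcup_{j\le m}\Lambda_{j,m}$ increase with $m$. By continuity of $\phi$ in $(y,z)$, their union contains every time $t\in(\rho,\tau\wedge\tau^*)$ of the kind described in (b). Hence $\theta_m\downarrow\rho$ on $H$.

On the other hand, $\liminf\nu_m>\rho$ on $H$. To see this, fix $\omega\in H$ and choose $i$ with $\tau_i>\rho$ and $X^i_\rho>X_\rho-\eta$. For $t$ in some right neighbourhood of $\rho$, and for all $m\ge i$, we then have $t<\tau_m$ and $X^m_t\ge X^i_t>X_\rho-\eta\ge X^m_\rho-\eta$.

We can therefore fix $m$ so large that the event $H'=\{\theta_m<\nu_m\}\subset H_m$ and the variable $\zeta_m$ satisfy
\begin{equation}
P(H\setminus H')<\eps/2,\qquad C_0\|\zeta-\zeta_m\|_2<\eps.\tag{3.4}
\end{equation}

\emph{Step 4: construction of $\tau'$.} Let $\alpha=\rho\vee(\theta_m\wedge\nu_m)$. Split $H'$ into events $H'_j\in\F_\alpha$, $j\le m$, according to the least $j$ with $\deb\Lambda_{j,m}=\alpha$, and discard the null ones. On $H'_j$ we have
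$$\alpha<\tau\wedge\tau_m,\qquad\zeta_m<c_j,\qquad X^m_\alpha\ge c_j+2\delta_j .$$
Put
$$\beta=\tau\wedge\tau_m\wedge\inf\{t\ge\alpha:X^m_t\le c_j+\delta_j\}\ \text{ on }H'_j,\qquad\beta=\alpha\ \text{ outside }H'.$$
On $H'_j$ we have $\beta>\alpha$, so $\Lambda_{j,m}$ has positive measure in $(\alpha,\beta)$.

Take a constant $\ell\le L-1$. Then $\ell<\zeta_m<c_j$ on $H'_j$. Lemma 3.1, applied to each $(c_j,\delta_j,z_j)$, gives subsolutions $S^j$ on $[\alpha,\beta]$ such that the event
$$B=\bigcup_j\big(H'_j\cap\{S^j_\beta=\ell\}\big)\in\F_\beta$$
satisfies $P(H'\setminus B)<\eps/2$. Define
$$\tau'=\tau\ \text{ on }B,\qquad\tau'=\rho\vee\tau_m\ \text{ on }B^c .$$
Since $\tau'\ge\beta$ and $B\in\F_\beta$, this is a stopping time. It belongs to $\C$ and equals $\tau$ on $B\cup H^c$. This proves the first half of (3.3).

For the second half, define $S$ on $[\rho,\tau']$ by
$$S_t=\begin{cases}
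\zeta_m,&\rho\le t<\alpha,\\
S^j_t,&\alpha\le t<\beta,\ \text{on }H'_j,\\
\ell,&\beta\le t\le\tau',\ \text{on }B,\\
X^m_t,&\beta\le t\le\tau',\ \text{on }H_m\setminus B,\\
L_\rho,&t=\rho=\tau',\ \text{on }H_m^c.
\end{cases}$$
On $H_m$ we have $\zeta_m\le X^m$ throughout $[\rho,\alpha]$. On $H'_j$ we have $\zeta_m<S^j_\alpha$, and $S^j\le c_j+\delta_j\le X^m$ throughout $[\alpha,\beta]$. So all jumps of $S$ are upward, and $S$ is a $g_n$-subsolution for large $n$. Also
$$S_\rho\ge\zeta_m,\qquad S\le X^m\le U,\qquad S_{\tau'}\le L_{\tau'} .$$
For any $\sigma$, it follows that $R(\tau',\sigma)\ge S_{\tau'\wedge\sigma}$ on $\{\sigma\ge\rho\}$, while $R(\tau',\sigma)=U_\sigma$ on $\{\sigma<\rho\}$. By Proposition 2.1,
$$\E^n_\rho[R(\tau',\sigma)]\ge U_\sigma1_{\{\sigma<\rho\}}+\zeta_m1_{\{\sigma\ge\rho\}} .$$
Apply $\E^n$, and use $\E^n\ge\E^0$, (3.2) and (3.4). This gives $J_n(\tau')\ge v-C_0\|\zeta-\zeta_m\|_2>v-\eps$.
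\end{proof}

Our first application allows random and time-dependent constraints.

\begin{thm}
Let $g$ and $\phi$ satisfy (A1) and (A2). Suppose that, for $dt\times dP$-almost every $(t,\omega)$, no free interval is bounded below. Then every game has a saddle point. In particular, this holds whenever $\phi$ does not depend on $y$.
\end{thm}

\begin{proof}
Let $b_t=\inf(\R\setminus F_t)\in[-\infty,\infty]$. This process is progressive, because it suffices to test rational $y$ and $z$. All levels $y\le b_t$ are free. By hypothesis, for almost all $(t,\omega)$, every nonempty open interval above $b_t$ contains a level that is not free.

Take $\rho=\deb\{X>b\}$. For almost all $t<\rho$ we have $X^m_t\le X_t\le b_t$, so (a) holds. By lower semicontinuity, $X_t>X_\rho-\eta$ for $t$ close to $\rho$. If also $X_t>b_t$, then $\big(b_t\vee(X_\rho-\eta),X_t\big)$ is a nonempty open interval above $b_t$. This gives (b).

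If $\phi$ does not depend on $y$, then each $F_t(\omega)$ is $\emptyset$ or $\R$, so the hypothesis holds.
\end{proof}

From now on $\phi=\phi(y,z)$ is deterministic and independent of time. The generator $g$ remains general. A free interval that is bounded below need not destroy saddle points. What matters is the behaviour of the constraint at its left end.

\begin{definition}
A level $a\in\R$ is \emph{crossable} if there are an admissible process $Y$ and a time $s\in(0,T)$ with $P(Y_s\le a<Y_T)>0$.
\end{definition}

\begin{thm}
Let $g$ and $\phi=\phi(y,z)$ satisfy (A1) and (A2). For $x\in\R$ the following are equivalent.
\begin{itemize}
\item[(i)] Some game with value $x$ has no saddle point.
\item[(ii)] Some game with value $x$ and constant $U$ has no saddle point.
\item[(iii)] The number $x$ lies in a free interval $(a,b)$ whose left end $a$ is finite and crossable.
\end{itemize}
Hence all games have a saddle point if and only if no free interval has a finite crossable left end.
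\end{thm}

\begin{proof}
Clearly (ii) implies (i).

\medskip\noindent
\emph{Proof that (i) implies (iii).} Consider a game with value $x$, and suppose that (iii) fails. We find a saddle point.

Suppose first that $x\notin(a,b]$ for every free interval $(a,b)$. Then each interval $(x-\eta,x)$ contains a level $c\notin F$, and $X_t>c$ for small $t$. So Proposition 3.1 applies with $\rho=0$.

Now let $x\in(a,b]$ for a free interval $(a,b)$, and put $\rho=T\wedge\inf\{t:X_t>b\}$. The set $\{t:X_t>b\}$ is open in $[0,T]$ and does not contain $0$. So $X\le b$ on $[0,\rho]$, and if $\rho<T$, this set has positive measure in every right neighbourhood of $\rho$. Whenever $X_t>b$, the interval $(b,X_t)$ contains a level outside $F$, since $F$ is closed and $(a,b)$ is maximal. Thus (b) holds. There are three cases.

\emph{Case 1: $a=-\infty$, or $L\ge a$.} Then $X^m\in F$ on $[0,\rho]$, and (a) holds.

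\emph{Case 2: $a$ is finite and $x=b$.} Take $m$ so large that $X^m_0>a$, and let $\gamma_m=\rho\wedge\tau_m\wedge\inf\{t:X^m_t\le a\}$. On $[0,\gamma_m]$ the process $X^m$ stays in $F$, so it is a $g$-subsolution. If $Q_m$ removes $g$, then
$$X^m_0\le E^{Q_m}[X^m_{\gamma_m}]\le b-(b-a)\,Q_m(\gamma_m<\rho\wedge\tau_m).$$
Since $X^m_0\to b$, property (a) follows from (2.2).

\emph{Case 3: $a$ is finite and not crossable.} We claim that
\begin{equation}
\EG[\xi\vee a]=\EG[\xi]\vee a\qquad\text{for all bounded }\xi.\tag{3.5}
\end{equation}
Only the inequality $\le$ needs proof. Let $Y_t=\EG_t[\xi]$ and $\theta=\inf\{t\le T:Y_t<a\}$, with $\inf\emptyset=\infty$. If $\theta<T$, then by right-continuity $Y_s<a$ for some rational $s\in(0,T)$. As $a$ is not crossable, $\xi\le a$ a.s.\ on $\{\theta<T\}$. Also $\xi<a$ on $\{\theta=T\}$, and $\xi\ge a$ on $\{\theta=\infty\}$. The process $Y_t1_{\{t<\theta\}}+a1_{\{t\ge\theta\}}$ is admissible, because $Y\ge a$ before $\theta$. It ends at $\xi\vee a$, and its initial value is at most $Y_0\vee a$. This proves (3.5).

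The game $(L\vee a,U\vee a)$ has reward $R\vee a$, so by (3.5) its value is $x\vee a=x$. By Case 1 it has an optimal $\tau$. Then $\EG[R(\tau,\sigma)]\vee a\ge x>a$ for all $\sigma$, and $\tau$ is optimal in the original game.

\medskip\noindent
\emph{Proof that (iii) implies (ii).} Choose $a<x'<x<b'<b$. If $\xi\le b'$ is bounded, the $g$-solution $\E^0_t[\xi\vee a]$ stays in $[a,b']\subset F$, so it is admissible. Hence
\begin{equation}
\EG_t[\xi]\le\E^0_t[\xi\vee a],\qquad0\le t\le T.\tag{3.6}
\end{equation}

\emph{Step 1: a claim for which (3.6) is strict at time $0$.} Take $Y$ and $s$ as in Definition 3.1. Let $\eta=Y_T\wedge x'$ on $\{Y_s\le a\}$ and $\eta=a$ elsewhere. Then $\E^m_s[\eta]\le a$ for all $m$, and the event $A=\{P(\eta>a\mid\F_s)>0\}$ has positive probability. Since $\F_s$ has no atoms, it contains an increasing family $(A_p)_{0\le p\le1}$ with $P(A_p)=p$ and with $A_p\subset A$ for $p\le P(A)$. Put
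$$\xi_p=\eta1_{A_p}+b'1_{A_p^c},\qquad\eta_p=a1_{A_p}+b'1_{A_p^c}.$$
The continuous function $p\mapsto\E^0[\xi_p\vee a]$ equals $b'$ at $0$ and is at most $x'$ at $1$. Fix $p>0$ at which it equals $x$, and write $\xi=\xi_p$.

We have $\E^m_s[\xi]\le\eta_p$ for all $m$, so $\EG[\xi]\le\EG[\eta_p]\le\E^0[\eta_p]$ by (3.6). Also $\eta_p\le\xi\vee a$, with strict inequality on an event of positive probability. Therefore
\begin{equation}
\EG[\xi]<\E^0[\xi\vee a]=x.\tag{3.7}
\end{equation}

\emph{Step 2: the reward.} Put
$$V_t=\E^0_t[\xi\vee a],\qquad\theta=T\wedge\inf\{t:V_t=a\},\qquad\zeta=\EG_\theta[\xi],\qquad\hat V_t=\E^0_t[\zeta].$$
On $\{\theta<T\}$ we have $\zeta\le V_\theta=a$ by (3.6), and on $\{\theta=T\}$ we have $\zeta=\xi$. So $\zeta\vee a=V_\theta$, and $\hat V\le V$ on $[0,\theta]$. Stopping the admissible process $\EG_t[\xi]$ at $\theta$ and using (3.7), we get $\EG[\zeta]<x$.

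Define a clock by
$$\kappa_t=\frac t{T-t}+\max_{u\le t}\frac{x-V_u}{V_u-a}\quad(t<\theta),\qquad\kappa_t=\infty\quad(t\ge\theta).$$
On $[0,\theta)$ it increases strictly and continuously from $0$ to $\infty$. Let $\theta_j$ be the time at which it reaches $j$, so that $\theta_j\uparrow\theta$ strictly. The process $L^0=\hat V-1/(1+\kappa)$ is bounded and continuous. It is strictly below $V$ before $\theta$, and it equals $\zeta$ from $\theta$ on.

Since $(a,b)$ is maximal, there are levels $c_n\notin F$, $n\ge1$, with $c_n<a$ and $c_n\uparrow a$. Choose $z_n\ne0$ and $\delta_n>0$ with $\phi(c_n,z_n)\ge(M+1)\delta_n$ and $c_n+\delta_n\le a$. Take a constant $\ell<c_1$ with $\ell\le L^0$. Lemma 3.1 gives $g_{m_n}$-subsolutions $S^n$ on $[\theta_{3n},\theta_{3n+1}]$ that start at $c_n$ and take values in $[\ell,a]$, such that the events $B_n=\{S^n_{\theta_{3n+1}}>\ell\}$ satisfy $P(B_n)\le2^{-n}$. Put
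$$\chi_t=\sum_{n\ge1}1_{B_n}\big(1-|\kappa_t-3n-2|\big)^+,\qquad L=L^0+\chi\,(a-L^0)^+,\qquad U=b'+1 .$$
The $n$th term of $\chi$ vanishes outside $(\theta_{3n+1},\theta_{3n+3})$, so $\chi$ is adapted and takes values in $[0,1]$. By the Borel--Cantelli lemma, almost surely only finitely many terms are present. Hence $L$ is continuous, and $(L,U)$ is a game. By construction,
\begin{equation}
L_t\vee a<V_t\ \ (t<\theta),\qquad L_t=\zeta\ \ (t\ge\theta),\qquad L_{\theta_{3n+2}}\ge S^n_{\theta_{3n+1}}.\tag{3.8}
\end{equation}

\emph{Step 3: the value is $x$, and it is not attained.} If $\tau\ge\theta$ a.s., then $\EG[L_\tau]=\EG[\zeta]<x$. Otherwise (3.6), (3.8) and strict comparison give
$$\EG[L_\tau]\le\E^0[L_\tau\vee a]<\E^0[V_{\tau\wedge\theta}]=x .$$
Finally, let $\tau^n=\theta_{3n+2}$ on $\{\hat V_{\theta_{3n}}<c_n\}$ and $\tau^n=T$ elsewhere. By (3.8) and Proposition 2.1,
$$\E^{m_n}_{\theta_{3n}}[L_{\tau^n}]\ge c_n\vee\hat V_{\theta_{3n}} .$$
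The right side converges boundedly to $a\vee\zeta=V_\theta$. So
$$\EG[L_{\tau^n}]\ge\E^0[c_n\vee\hat V_{\theta_{3n}}]\longrightarrow\E^0[V_\theta]=x.\qedhere$$
\end{proof}

Crossability can often be read from the constraint. Let
$$r(y)=\sup\{|z|:\phi(y,z)=0\}\in[0,\infty].$$
This function is Borel, being an increasing limit of upper semicontinuous functions. The integral below is that of H.J.~Engelbert and W.~Schmidt [7], and the proof of (ii) uses the approximation of T.~Yamada and S.~Watanabe [17].

\begin{pro}
Let $\phi=\phi(y,z)$ and $a\in\R$.
\begin{itemize}
\item[(i)] If there is a Lipschitz map $h:\R\to\R^d$ with $h(a)\ne0$ and $\phi(y,h(y))=0$ for all $y$ near $a$, then $a$ is crossable.
\item[(ii)] If $\int_{a-\eps}^ar(y)^{-2}\,dy=\infty$ for every $\eps>0$, then $a$ is not crossable.
\end{itemize}
\end{pro}

\begin{proof}
(i) Let $Y=a$ up to time $T/2$. Afterwards let $dY=-g(t,Y,h(Y))\,dt+h(Y)\cdot dW$, and stop $Y$ when it leaves a small neighbourhood of $a$. This process is admissible. Under the measure that removes $g$, it is a bounded nonconstant martingale started at $a$. So $P(Y_T>a)>0$.

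(ii) By truncating and normalizing $r^{-2}$, we find bounded Borel functions $f_n\ge0$ that vanish outside $(a-1/n,a)$ and satisfy $\int f_n=1$ and $f_n\le r^{-2}/n$. Put $\psi_n(y)=\int(y-u)^+f_n(u)\,du$. This function is increasing and $C^1$, with $\psi_n''=f_n$ almost everywhere, and it converges uniformly to $(y-a)^+$.

Let $Y$ be admissible, and let $Q$ remove $g$. Then $f_n(Y_t)|Z_t|^2\le1/n$ almost everywhere. In the It\^o--Meyer formula for $\psi_n(Y)$, the terms coming from $K$, jumps included, have a nonpositive sum because $\psi_n$ is increasing. So $\psi_n(Y_t)-t/(2n)$ is a bounded $Q$-supermartingale. In the limit, $(Y-a)^+$ is a $Q$-supermartingale. Hence $Y_T\le a$ a.s.\ on $\{Y_s\le a\}$.
\end{proof}

\begin{cor}
Let $d=1$.
\begin{itemize}
\item[(i)] Let $\phi(y,z)=\min\{(1-y)^+,z^-\}$, so that short sales are forbidden when wealth is below $1$. For every $g$ satisfying (A1) and (A2), the values of the games without a saddle point form the interval $(1,\infty)$.
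\item[(ii)] Let $g=0$ and $\alpha>0$, and let $\phi$ be the distance to the set $\{y\ge1\}\cup\{|z|\le|y-1|^\alpha\}$. Then all games have a saddle point if and only if $\alpha\ge1/2$.
\end{itemize}
\end{cor}

\begin{proof}
In both cases $F=[1,\infty)$. By Theorem 3.3, we have only to decide whether $1$ is crossable. In (i) it is, by Proposition 3.2(i) with $h\equiv1$. In (ii) with $\alpha\ge1/2$ it is not, by Proposition 3.2(ii).

Let $\alpha<1/2$. R.F.~Bass, K.~Burdzy and Z.-Q.~Chen [1, Theorem 1.2] proved that $dS=|S|^\alpha dW$, $S_0=0$, has a strong solution that spends zero time at $0$. Start this solution at time $T/2$, put $S=0$ before that time, and stop it when $|S|=1$. Then $1+S$ is a nonconstant admissible martingale, so $1$ is crossable.
\end{proof}

\begin{remark}
In Corollary 3.1(i) the allowed values of $z$ form a convex cone for each $y$. So convexity in $z$ does not restore saddle points. The same example shows that the hypothesis of Theorem 3.2 is the weakest possible condition on a fixed free set. Indeed, suppose the interior of a closed set $F$ has a component that is bounded below. Then $\phi(y,z)=\min\{\operatorname{dist}(y,F),z_1^-\}$ has free set $F$, every level is crossable, and some game has no saddle point.
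\end{remark}

\begin{remark}
Let $\phi=\phi(z)$ be deterministic and not identically zero, and let $v>L_0$. Then Proposition 3.1 applies with $\rho=0$. Since $\tau^*>0$, the set $\C$ in its proof is all of $\T$. So in this case every stopping time outside a meagre subset of $\T$ is optimal for the maximizer.
\end{remark}

\begin{remark}
Two questions remain. For constraints that depend on $(t,\omega)$, Theorem 3.2 gives only a sufficient condition. For $\phi=\phi(y,z)$ the criterion of Theorem 3.3 is exact, but Proposition 3.2 does not decide crossability for every irregular constraint. As Corollary 3.1(ii) suggests, this is tied to the existence of strong solutions of one-dimensional equations with irregular coefficients.
\end{remark}

\begin{thebibliography}{17}

\bibitem{1} R.F.~Bass, K.~Burdzy, Z.-Q.~Chen, Pathwise uniqueness for a degenerate stochastic differential equation. \emph{Ann. Probab.} 35 (2007), 2385--2418.

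\bibitem{2} E.~Bayraktar, S.~Yao, On the robust Dynkin game. \emph{Ann. Appl. Probab.} 27 (2017), 1702--1755.

\bibitem{3} J.~Cvitani\'c, I.~Karatzas, Backward stochastic differential equations with reflection and Dynkin games. \emph{Ann. Probab.} 24 (1996), 2024--2056.

\bibitem{4} R.~Dumitrescu, M.-C.~Quenez, A.~Sulem, Generalized Dynkin games and doubly reflected BSDEs with jumps. \emph{Electron. J. Probab.} 21 (2016); arXiv:1310.2764.

\bibitem{5} E.B.~Dynkin, Game variant of a problem on optimal stopping. \emph{Soviet Math. Dokl.} 10 (1969), 270--274.

\bibitem{6} N.~El Karoui, S.~Peng, M.-C.~Quenez, Backward stochastic differential equations in finance. \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{7} H.J.~Engelbert, W.~Schmidt, On solutions of one-dimensional stochastic differential equations without drift. \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985), 287--314.

\bibitem{8} M.~Grigorova, P.~Imkeller, Y.~Ouknine, M.-C.~Quenez, Doubly reflected BSDEs and $\mathcal E^f$-Dynkin games: beyond the right-continuous case. \emph{Electron. J. Probab.} 23 (2018); arXiv:1704.00625.

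\bibitem{9} S.~Hamad\`ene, M.~Hassani, BSDEs with two reflecting barriers: the general result. \emph{Probab. Theory Related Fields} 132 (2005), 237--264.

\bibitem{10} I.~Karatzas, S.G.~Kou, Hedging American contingent claims with constrained portfolios. \emph{Finance Stoch.} 2 (1998), 215--258.

\bibitem{11} T.~Klimsiak, M.~Rzymowski, Mokobodzki's intervals: an approach to Dynkin games when value process is not a semimartingale. arXiv:2407.15601.

\bibitem{12} S.~Peng, Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. \emph{Probab. Theory Related Fields} 113 (1999), 473--499.

\bibitem{13} S.~Peng, M.~Xu, Reflected BSDE with a constraint and its applications in an incomplete market. \emph{Bernoulli} 16 (2010), 614--640.

\bibitem{14} M.~Perninge, Optimal stopping of BSDEs with constrained jumps and related zero-sum games. arXiv:2308.16504.

\bibitem{15} H.~Wu, Dynkin game under ambiguity in continuous time. arXiv:1107.3184.

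\bibitem{16} H.~Wu, Optimal stopping under $g_\Gamma$ expectation. arXiv:1105.2108.

\bibitem{17} T.~Yamada, S.~Watanabe, On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.

\end{thebibliography}

\end{document}
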